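# Only Shared Capacity Matters: Optimal Weak-to-Strong Generalization for Arbitrary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A student finetuned on the pseudo-labels of a weak teacher can outperform that teacher. For linear models, Dong et al. (2025) traced this weak-to-strong (W2S) generalization to a correlation dimension between two feature subspaces. We develop a theory for arbitrary model classes and input distributions, with nearly matching lower bounds. The correlation dimension $d_{s\wedge w}$ becomes the size of the largest set shattered by both classes.

With $n$ noiseless labels and enough unlabeled data, one pass of pseudo-labeling has error $\widetilde O(d_{s\wedge w}/n)$ plus approximation errors, however large the two models are. This requires the student to revisit the teacher's training inputs, with a weight above a sharp threshold. For every pair of binary classes, either this pipeline or direct finetuning is minimax optimal up to a logarithm.

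With noisy labels, one pass can be inconsistent. We give a mutual teaching procedure that attains $\widetilde O(d_{s\wedge w}/n)$ for convex classes and $\widetilde O(\sqrt{d_{s\wedge w}/n})$ for all binary classes. The square root is a computational barrier: improving it polynomially takes exponentially many finetuning calls. For linear models, the same procedure is nearly minimax optimal on every fixed design.

## 1 Introduction

In weak-to-strong (W2S) generalization (Burns et al., 2024), a weak teacher is finetuned on labeled data, and a strong student is finetuned on the teacher's predictions. The student often ends up better than its supervisor. To rely on this effect, one needs to know when it occurs and how large it can be.

Dong et al. (2025) studied the case where both models can represent the task. For ridgeless regression over Gaussian features, they showed that the variance inherited by the student is $\sigma^2\sum_i c_i^2/(n-d_w-1)$. Here $d_w$ is the teacher's dimension, and the $c_i$ are the cosines of the canonical angles between the two feature subspaces. The student thus pays for the overlap of the models rather than for their sizes. The calculation depends on linearity, and it does not say whether a better procedure exists. We ask:

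> *Does overlap govern W2S for arbitrary nonlinear models?*
>
> *Can pseudo-labeling extract everything that two models jointly know about a task?*

We describe each pretrained model by the class of functions that finetuning (FT) can reach. We measure overlap by $d_{s\wedge w}$, the largest number of inputs on which both classes can fit arbitrary labels. For linear models, this is exactly the maximum of $\sum_i c_i^2$ over input distributions.

With $n$ labeled inputs, $N$ unlabeled inputs, and a student of dimension $d_s$, our first result reads, up to constants and logarithms,

$$
\text{student's test error}\ \lesssim\ \text{teacher's training error}+\underbrace{\rho_s}_{\text{student's bias}}+\underbrace{\frac{d_{s\wedge w}}{n}}_{\text{shared capacity}}+\underbrace{\frac{d_s}{N}}_{\text{pseudo-labels}} .
$$

The teacher's test error does not appear, and neither does its dimension. In other words:

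> *W2S removes the teacher's generalization gap, except for the part that both models are able to overfit.*

For intuition, suppose that there are two kinds of inputs. On the first, the teacher has $k$ degrees of freedom and the student can fit anything. On the second, the roles are reversed. Each model alone may need arbitrarily many labels, yet $d_{s\wedge w}\le 2k$. The student is never told where the teacher is reliable. However, it cannot copy many of the teacher's mistakes while still agreeing with the teacher on the teacher's training inputs. Our results need no such partition of the inputs.

We make the following contributions.

- **One pass is optimal without noise** (Section 3.1). We prove the bound above for arbitrary classes and distributions. For every pair of binary classes, we determine the minimax error up to a logarithm, including its transition to the regime dominated by the teacher's bias.
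- **Noise can be removed by mutual teaching** (Section 3.2). Noise can break the one-pass pipeline even when $d_{s\wedge w}=1$. We analyze an exchange of pseudo-labels that needs no convexity. Its error is controlled by the best way of splitting the noise between the two models.
- **Nonconvexity has a computational price** (Section 3.2). For noisy binary tasks, the best rate with subexponentially many FT calls is $\sqrt{d_{s\wedge w}/n}$, up to $n^{o(1)}$. Exponentially many calls achieve $\widetilde O(d_{s\wedge w}/n)$.
- **For linear models, only small angles matter** (Section 3.3). Mutual teaching is nearly minimax optimal for every pair of subspaces. It can improve on the variance $\sigma^2\sum_i c_i^2/n$ by an unbounded factor.

### 1.1 Related works

**Theory of W2S generalization.** Sharp rates are known for linear and random feature models (Dong et al., 2025; Ildiz et al., 2025; Medvedev et al., 2025; Oliveira and Paquette, 2026). Wu et al. (2026) show that, with a common feature distribution, a student can improve the scaling law of its teacher, but not that of an optimally tuned teacher. Li and Cai (2026) study the choice of supervisors for a linear student. For more general models, Charikar et al. (2024) relate the student's gain to its misfit, and Lang et al. (2024) use expansion conditions. These last results start from the test error of a given teacher. We determine the number of labels needed by the whole pipeline.

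**Learning with two classes.** Our $d_{s\wedge w}$ is the mutual VC dimension of Hu and Peale (2023), in its pseudo-dimension form. They characterize comparative learning through the partial concepts on which two hypotheses agree. Their learner knows both classes, and they observe that empirical risk minimization over either class can fail. Daskalakis and Golowich (2024) learn partial classes with polynomially many consistency queries and a sample size polynomial in the dimension. Theorem 1 shows that two FT calls suffice for a nearly optimal rate.

Our tools for that theorem come from this literature. Lemma 1 is the disambiguation argument of Alon et al. (2021). Lemma 2 is a deviation bound for partial classes, close to results of Bourneuf et al. (2025) and Alon et al. (2026). We prove both for completeness and claim no novelty for them. Wu (2026) proves an oracle barrier in transductive online learning that is similar in spirit to Theorem 5.

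**Iterated teaching.** Agreement between models underlies co-training (Blum and Mitchell, 1998) and kernel co-regularization (Rosenberg and Bartlett, 2007). The quantity $\sum_i c_i^2$ already appears in the multi-view analysis of Kakade and Foster (2007). Afonin and Karimireddy (2022) view alternating kernel distillation as alternating projection. Yamamoto and Wainwright (2026) let a teacher fit the student's residuals, and recover the minimax rate of the student's kernel class.

Our iteration is a form of dual decomposition (see Komodakis et al., 2007), and its analysis uses offset complexities (Liang et al., 2015). The new point is a statistical guarantee in terms of shared complexity that holds for nonconvex classes.

### 1.2 Notations

Let $[m]=\{1,\dots,m\}$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and a subscript lists the parameters on which a constant may depend. Put $r(d,n)=\frac dn\log\frac{en}{d}$ for $1\le d\le n$, and $r(d,n)=1$ for $d>n$. On $\mathbb R^M$ we use the normalized inner product $\langle a,b\rangle=\frac1M\sum_j a_jb_j$ and its norm. We make the usual measurability assumptions and assume that the displayed minimizers exist.

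## 2 Problem setup

Let $\mathcal D$ be any distribution on a set $\mathcal X$, and let $f_*:\mathcal X\to[0,1]$ be the ground truth. We observe $n$ labeled samples $(\tilde x_i,\tilde y_i)$ and $N$ unlabeled inputs. All inputs are i.i.d. from $\mathcal D$. The labels are $\tilde y_i=f_*(\tilde x_i)+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$, where $\sigma=0$ is allowed.

We write $P$, $P_n$ and $P_N$ for averages over $\mathcal D$, the labeled inputs and the unlabeled inputs. The case $N=\infty$ means $P_N=P$, and then $r(\cdot,N)=0$.

### 2.1 Measures for model capacity

The teacher and the student are arbitrary classes $\mathcal F_w,\mathcal F_s$ of functions $\mathcal X\to[0,1]$. We drop the range restriction when discussing linear models. The problem is *binary* if both classes and $f_*$ take values in $\{0,1\}$.

**Definition 1 (Approximation errors).** For $a\in\{w,s\}$, let $\rho_a=\min_{f\in\mathcal F_a}P|f-f_*|$.

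A class *shatters* a finite set $U$ if there are thresholds $(\theta_x)_{x\in U}$ such that $\{x\in U:f(x)>\theta_x\}$ ranges over all subsets of $U$ as $f$ ranges over the class.

**Definition 2 (Intrinsic and correlation dimensions).** Let $d_w$ and $d_s$ be the largest sizes of sets shattered by $\mathcal F_w$ and by $\mathcal F_s$. Let $d_{s\wedge w}$ be the largest size of a set shattered by each of the two classes. Dimensions may be infinite, and we round the value $0$ up to $1$.

**Remark 1 (Linear models; Appendix D.2).** Let the classes be finite-dimensional linear spaces, and let $c_i$ be the cosines of their canonical angles in $L^2(\mathcal D)$. Then, before rounding, $d_{s\wedge w}=\max_{\mathcal D}\sum_i c_i^2$. Definition 2 is therefore the distribution-free form of the correlation dimension of Dong et al.

### 2.2 W2S finetuning and mutual teaching

**(a) W2S with replay.** Given a teacher $f_w\in\mathcal F_w$ and a weight $\lambda\ge0$, the student is

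$$
f_{\rm w2s}\in\arg\min_{g\in\mathcal F_s}\ P_N|g-f_w|+\lambda P_n|g-f_w|. \tag{1}
$$

The second term replays the teacher's training inputs. The student sees only the teacher's outputs, although on replayed inputs these are close to the labels whenever the teacher fits its data.

**(b) Mutual teaching.** Fix a list of $M$ inputs and identify functions with vectors in $\mathbb R^M$. Given initial labels $y\in\mathbb R^M$, set $u_1=0$ and repeat

$$
f_t\in\arg\min_{f\in\mathcal F_w}\|f-(y+u_t)\|^2,\qquad
g_t\in\arg\min_{g\in\mathcal F_s}\|g-(y-u_t)\|^2,\qquad
u_{t+1}=u_t+\tfrac14(g_t-f_t). \tag{2}
$$

Each model runs ordinary least squares on labels shifted by the accumulated disagreement. We use two lists.

- The **labeled list** consists of the $n$ labeled inputs, with $y=\tilde y$.
- The **pool** consists of $N\ge n$ fixed inputs, and $\mathcal D$ is uniform on it. The initial label $y_j$ is $N/n$ times the sum of the labels observed at the $j$-th input.

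On the pool, the noise $z=y-f_*$ satisfies

$$
\langle z,h\rangle=\frac1n\sum_{i=1}^n\tilde y_ih(\tilde x_i)-\langle f_*,h\rangle,\qquad
\mathbb Ez=0,\qquad
\mathbb E\langle z,h\rangle^2\le\frac{1+\sigma^2}{n}\|h\|^2. \tag{3}
$$

### 2.3 Metrics for W2S performance

The test error of a predictor is $\mathbf{Err}(f)=\mathbb E\,P|f-f_*|$. For binary problems it equals both the misclassification rate and the squared error.

We compare against two benchmarks. A *white-box* learner knows $\mathcal D$, both classes and the labels, and has unlimited computation. A *black-box* learner knows $\mathcal D$ and the labels, but reaches the classes only through FT calls. A call specifies any loss that is additive over inputs, and returns an entire minimizer from the chosen class. Calls may be adaptive and randomized.

## 3 Main results

We treat noiseless labels in Section 3.1, noisy labels in Section 3.2, and linear models in Section 3.3.

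### 3.1 Generalization errors in one pass

**Theorem 1 (W2S for arbitrary models; B.1).** *Let $\lambda>1$. Let $f_w\in\mathcal F_w$ be chosen in any way from the labeled data, independently of the unlabeled inputs. Then the student (1) satisfies*

$$
\mathbf{Err}(f_{\rm w2s})\ \lesssim_\lambda\ \mathbb E\,P_n|f_w-f_*|+\rho_s+r(d_{s\wedge w},n)+r(d_s,N).
$$

*If $\sigma=0$ and the teacher minimizes the empirical absolute loss, the first term is at most $\rho_w$.*

**Remark 2 (Only shared errors survive).** A student gains agreement with the teacher, relative to $f_*$, only where it repeats the teacher's mistakes. Two models that are both accurate on the labeled inputs can share mistakes only on a set of mass about $r(d_{s\wedge w},n)$. This holds even if each is wrong on a constant fraction of the distribution.

The bound cannot be substantially improved for any pair of binary classes.

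**Theorem 2 (Minimax error; B.2).** *Fix binary classes on an infinite set with $d_{s\wedge w}\ge2$. Let $\sigma=0$ and $0\le\rho_s\le\rho_w\le1$, and put*

$$
R=\min\Big\{1,\ \rho_s+\min\Big\{\frac{d_s}{n},\ \rho_w+\frac{d_{s\wedge w}}{n}\Big\}\Big\}.
$$

*Consider all binary tasks $(\mathcal D,f_*)$ with approximation errors at most $\rho_w$ and $\rho_s$. Every white-box learner has worst-case error $\gtrsim R$. If $r(d_s,N)\le r(d_{s\wedge w},n)$, then either direct FT of the student or W2S with $\lambda=2$ has worst-case error $\lesssim R\log(en)$.*

Dong et al. asked how the regime of sufficient capacity passes into the regime dominated by bias. In this setting there are three phases.

- For $n\lesssim d_{s\wedge w}/\rho_w$, shared capacity determines the error.
- For $d_{s\wedge w}/\rho_w\lesssim n\lesssim d_s/\rho_w$, the worst-case error of every method plateaus at the teacher's bias.
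- For $n\gtrsim d_s/\rho_w$, the teacher no longer improves the rate.

The next result shows that replay is needed, with a sharp threshold at $\lambda=1$. It also shows that a nonlinear teacher can turn label noise into a bias that the student inherits.

**Proposition 1 (Limits of one pass; B.3).** *Each of the following occurs for a binary problem with $d_{s\wedge w}=d_s=1$ and $\rho_w=\rho_s=0$.*

*(a) With $\sigma=0$ and any $\lambda\le1$, a teacher with zero training error admits a student (1) with error $1$.*

*(b) With $\sigma=1$ and any $\lambda>0$, the student of the least-squares teacher has error tending to $1/5$ as $n\to\infty$.*

### 3.2 Generalization errors under label noise

We begin with a deterministic guarantee for (2). Fix comparators $f^\circ\in\mathcal F_w$ and $g^\circ\in\mathcal F_s$. The teacher's ability to fit a noise vector $v$ is measured by

$$
\Phi_w(v)=\sup_{f\in\mathcal F_w}\Big\{2\langle v,f-f^\circ\rangle-\tfrac18\|f-f^\circ\|^2\Big\}\ \ge 0.
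$$

Define $\Phi_s$ in the same way from $\mathcal F_s$ and $g^\circ$. The *shared complexity* is

$$
\Psi_T(z)=\inf_{u\in\mathbb R^M}\Big\{\Phi_w(z+u)+\Phi_s(z-u)+\tfrac4T\|u\|^2\Big\}.
$$

It is small when $2z$ splits into one part that the teacher cannot fit and another that the student cannot fit.

**Theorem 3 (Mutual teaching; C.1).** *For any classes, any list, any $y=f_*+z$ and any $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\Big(\|f_t-f_*\|^2+\|g_t-f_*\|^2\Big)\le 11\,\Psi_T(z)+22\,T\Big(\|f^\circ-f_*\|^2+\|g^\circ-f_*\|^2\Big).
$$

**Remark 3 (Adapting to the distribution).** The iteration competes with the best split without knowing it. Suppose $f^\circ=g^\circ=f_*$. The choices $u=\pm z$ recover, for large $T$, the offset bound of whichever model is better. Moreover, $\lim_{T}\Psi_T(z)\le2\Phi_K(z)$, where $\Phi_K$ is the offset complexity of the intersection $K$ of the two closed convex hulls (C.2). So mutual teaching inherits the offset bound for least squares over $K$, without ever forming $K$.

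**Theorem 4 (Rates under noise; C.2).** *Let $f_*\in\mathcal F_w\cap\mathcal F_s$, and let $\tau$ be uniform on $[T]$.*

*(a) **Arbitrary classes.** On the labeled list, with $T\ge\sqrt n$,*

$$
\mathbb E\,P_n(f_\tau-f_*)^2\lesssim\delta_n:=(1+\sigma^2)\sqrt{\frac{d_{s\wedge w}}{n}}\,\log(en).
$$

*Use $f_\tau$ as the teacher in (1) with $\lambda=2$. Then $\mathbf{Err}(f_{\rm w2s})\lesssim\delta_n+r(d_s,N)$ for binary problems, and $\mathbf{Err}(f_{\rm w2s})\lesssim\sqrt{\delta_n}+r(d_s,N)$ in general.*

*(b) **Convex classes.** On the pool, with $T\ge N$,*

$$
\mathbb E\|g_\tau-f_*\|^2\lesssim(1+\sigma^2)\,\frac{d_{s\wedge w}\log^2(eN)}{n}.
$$

Neither part requires $n$ to exceed $d_w$ or $d_s$. For constant $\sigma$, the rate in (b) is optimal up to logarithms, as seen by taking both classes to be all functions on $d_{s\wedge w}$ points. The slower rate in (a) is also optimal, for a computational reason.

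**Theorem 5 (Black-box barrier; C.3).** *For every $\varepsilon>0$ there is $n_0$ such that the following holds for $n\ge n_0$, $4\le d\le n$ and $\sigma=1$. For every black-box learner $\hat f$ that makes at most $e^{d/12}/8$ calls, there is a binary problem, with exact FT routines, such that $d_{s\wedge w}\le d$, $f_*\in\mathcal F_w\cap\mathcal F_s$, and*

$$
\mathbf{Err}(\hat f)\ge n^{-\varepsilon}\sqrt{d/n}.
$$

*In contrast, $O(n(en/d)^d)$ calls suffice for error $O(r(d,n))$ on every such problem.*

Without noise, two FT calls thus match the white-box rate $d_{s\wedge w}/n$ up to a logarithm. With noise, $O(\sqrt n)$ calls reach its square root, and any polynomial improvement takes a number of calls exponential in $d_{s\wedge w}$.

### 3.3 Linear models: a case study

We now return to the setting that motivated the correlation dimension. Let the classes be subspaces $\mathcal V_w,\mathcal V_s\subset\mathbb R^M$, with orthogonal projections $\Pi_w,\Pi_s$ and $d_s=\dim\mathcal V_s$. Let $c_1\ge\dots\ge c_{d_s}$ be the singular values of $\Pi_w$ restricted to $\mathcal V_s$. Write $\varrho_a=\|f_*-\Pi_af_*\|^2$.

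**Theorem 6 (Optimality for linear models; D.1).** *Suppose that $\mathbb Ez=0$ and $\mathbb E\langle z,h\rangle^2\le v\|h\|^2/n$ for all $h$. Then for every $t\ge0$,*

$$
\mathbb E\|g_{t+1}-f_*\|^2\le\varrho_s+3t(\varrho_w+\varrho_s)+\frac vn\sum_{i=1}^{d_s}e^{-t(1-c_i)/2}. \tag{4}
$$

*Now fix the labeled list, so that $v=\sigma^2$. Consider all $f_*\in\mathbb R^n$ whose squared distances to the subspaces are at most $\varrho_w$ and $\varrho_s$, where $\varrho_s\le\min\{\varrho_w,\sigma^2\}$. Put*

$$
R_{\rm lin}=\varrho_s+\min_{0\le k\le d_s}\Big\{\frac{\sigma^2k}{n}+\frac{\varrho_w}{1-c_{k+1}}\Big\},
$$

*where the last fraction is $0$ if $k=d_s$ and $\infty$ if $c_{k+1}=1$. Every estimator has worst-case squared error $\gtrsim R_{\rm lin}$. For a suitable $t$, the bound (4) is $\lesssim R_{\rm lin}\log(ed_s)+\sigma^2/n$.*

For example, let the subspaces share $k\ge1$ directions and meet at $45^\circ$ in all others. One pass, $\Pi_s\Pi_wy$, has variance $\sigma^2\sum_ic_i^2/n\ge\sigma^2d_s/(2n)$. It gains at most a factor of two over direct FT of the student. After $O(\log d_s)$ rounds of mutual teaching, the variance is $O(\sigma^2k/n)$. By (3), the bound (4) also holds on the pool with $v=1+\sigma^2$, even when $n$ is far below both dimensions.

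## 4 Limitations and future directions

We have shown that shared capacity governs W2S for arbitrary model classes. Without noise, one pass with replay suffices. With noise, mutual teaching attains the optimal dependence on $d_{s\wedge w}$ for convex classes, and the best black-box dependence for binary classes.

Definition 2 is a worst case over distributions. If one class contains the other, then $d_{s\wedge w}=\min\{d_w,d_s\}$, and Theorem 2 rules out a worst-case gain over the better single model. Theorems 3 and 6 adapt to the inputs, but we have a lower bound at every fixed design only for linear models. Finding one for general classes is open.

For noisy real-valued nonconvex classes, we have not shown that the test error in Theorem 4(a) is optimal. Mutual teaching also requires a teacher that can be retrained, and it gives both models access to the initial labels. Finally, we do not analyze optimization. Theorems 1 and 3 use only that each FT call reaches a loss no larger than that of the comparator.

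## References

- A. Afonin and S. P. Karimireddy. Towards model agnostic federated learning using knowledge distillation. ICLR, 2022.
- N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
- A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
- R. Bourneuf, P. Charbit and S. Thomassé. A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. 2025.
- C. Burns et al. Weak-to-strong generalization: eliciting strong capabilities with weak supervision. ICML, 2024.
- M. Charikar, C. Pabbaraju and K. Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS, 2024.
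- C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? COLT, 2024.
- Y. Dong, Y. Li, Y. Li, J. D. Lee and Q. Lei. Discrepancies are virtue: weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075, 2025.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- L. Hu and C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. ITCS, 2023.
- M. E. Ildiz et al. High-dimensional analysis of knowledge distillation: weak-to-strong generalization and scaling laws. ICLR, 2025.
- S. Kakade and D. Foster. Multi-view regression via canonical correlation analysis. COLT, 2007.
- N. Komodakis, N. Paragios and G. Tziritas. MRF optimization via dual decomposition: message-passing revisited. ICCV, 2007.
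- H. Lang, D. Sontag and A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. NeurIPS, 2024.
- R. Li and X. Cai. Accuracy is not value: choosing weak supervisors by what the student inherits. arXiv:2611.08959, 2026.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
- M. Medvedev et al. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
- D. Oliveira and E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
- D. Rosenberg and P. Bartlett. The Rademacher complexity of co-regularized kernel classes. AISTATS, 2007.
- C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
- D. Wu, L. Chen, T. Misiakiewicz and M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
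- K. Yamamoto and M. J. Wainwright. Residual-as-teacher: mitigating bias propagation in student–teacher estimation. arXiv:2603.25466, 2026.

# Appendices

Unless stated otherwise, $d=d_{s\wedge w}$. We repeatedly use the following consequence of Jensen's inequality, for $\eta>0$:

$$
\mathbb Ee^{\eta X_j}\le1\ \text{ for all }j\in[J]\quad\Longrightarrow\quad\mathbb E\max_jX_j\le\frac{\log J}{\eta}. \tag{5}
$$

We also use the classical relative deviation bound. For a family of sets of VC dimension at most $k$ and any $\varepsilon\in(0,1)$,

$$
\mathbb E\sup_{B}\big\{|P_N(B)-P(B)|-\varepsilon P(B)\big\}\lesssim_\varepsilon r(k,N). \tag{6}
$$

It follows from Theorem 5.1 of Boucheron et al. (2005) and Sauer's lemma by integrating the tail.

## A Shared errors of two set systems

Let $\mathcal A,\mathcal B$ be nonempty families of sets such that no set of more than $d\ge1$ points is shattered by both. The same then holds for their traces on the positions of any sample, since two copies of one point cannot be shattered.

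**Lemma 1 (Sandwiching; Alon et al., 2021).** *On a ground set of $M\ge d$ points, there is a family $\mathcal H$ with $\log|\mathcal H|\le2d\log^2(eM/d)$ such that every $(A,B)\in\mathcal A\times\mathcal B$ has some $H\in\mathcal H$ with $A\cap B\subseteq H\subseteq A\cup B$.*

*Proof.* Regard a pair $(A,B)$ as a partial function, equal to $1$ on $A\cap B$, equal to $0$ outside $A\cup B$, and undefined elsewhere. For a family $Q$ of pairs, let $s(Q)$ count the sets on which $Q$ realizes all binary patterns. Such sets are shattered by both $\mathcal A$ and $\mathcal B$. Hence $1\le s(Q)\le(eM/d)^d$ for nonempty $Q$.

Let $Q_{i,b}$ consist of the pairs in $Q$ with value $b$ at $i$. A set counted by $Q_{i,0}$ or $Q_{i,1}$ omits $i$. If it is counted by both, its union with $\{i\}$ is also counted by $Q$. Therefore $s(Q)\ge s(Q_{i,0})+s(Q_{i,1})$.

Given $(A,B)$, start from $Q=\mathcal A\times\mathcal B$ and scan the points in order. At point $i$, let $b$ maximize $s(Q_{i,b})$, with ties resolved to $0$. If $(A,B)$ has value $1-b$ at $i$, output $1-b$, mark $i$, and replace $Q$ by $Q_{i,1-b}$. Otherwise output $b$.

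The outputs define a set between $A\cap B$ and $A\cup B$, and this set is determined by the marked points. Each mark at least halves $s(Q)$, so there are at most $\ell=d\log_2(eM/d)$ marks. There are at most $(eM/d)^\ell$ sets of at most $\ell$ points. ∎

**Lemma 2 (Shared errors).** *For every distribution $P$ and every $\varepsilon\in(0,1)$,*

$$
\mathbb E\sup_{A\in\mathcal A,\,B\in\mathcal B}\big\{P(A\cap B)-(1+\varepsilon)P_n(A\cup B)\big\}\lesssim_\varepsilon r(d,n).
$$

*Proof.* We may assume $d\le n$.

**Small witnesses.** We claim that for each $\gamma\in(0,1)$ there is an integer $\kappa=\kappa(\gamma)$ with the following property. Every finite set $E$ has a subset $W$ of size at most $\kappa d$ such that

$$
W\subseteq A\cap B\quad\Longrightarrow\quad|E\setminus(A\cup B)|\le\gamma|E|\qquad\text{for all }A,B. \tag{7}
$$

Suppose this fails for some $E$ and some $\kappa\ge8/\gamma$. Put $m=\kappa d$ and draw $2m$ independent uniform points from $E$. Some pair contains the first $m$ draws and violates the conclusion of (7). By Chebyshev's inequality, with probability at least $1/2$ its union misses at least $\gamma m/2$ of the other draws.

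Apply Lemma 1 to the $2m$ draws before revealing their order. On the event above, some $H$ misses at least $\gamma m/2$ draws, all in the second half. For a fixed $H$, this has probability at most $2^{-\gamma m/2}$ under the random order. Thus

$$
\tfrac12\le\exp\big(2d\log^2(2e\kappa)\big)\,2^{-\gamma\kappa d/2}.
$$

This is false for all $d\ge1$ once $\kappa$ is large in terms of $\gamma$, which proves the claim.

**Few cores.** Put $L=\lceil4/\varepsilon\rceil$, $p=1/(L+1)$ and $\gamma=\varepsilon p/8$. Add an independent ghost sample of size $Ln$, and condition on the $M=(L+1)n$ points. The original sample occupies a uniformly random $n$-subset $I$ of their positions. Below, cardinalities count positions.

For each $W$ of size at most $\kappa d$ and each $0\le k\le M$, fix one set $E$ of size $k$ satisfying (7), if there is one. Call these sets *cores*. They do not depend on $I$, and the logarithm of their number is $\lesssim_\varepsilon d\log(en/d)$.

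Given a pair $(A,B)$, apply the claim to $A\cap B$. It yields $W\subseteq A\cap B$ for which a core $\Gamma$ of size $|A\cap B|$ exists. By (7) for this core,

$$
|(A\cup B)\cap I|\ge|\Gamma\cap I|-\gamma|\Gamma|.
$$

**Union bound.** We have $1/L+(1+\varepsilon)\gamma\le(1+\varepsilon/2)p$. Put $\beta=(1+\varepsilon/2)/(1+\varepsilon)<1$. By Jensen's inequality over the ghost sample, $n$ times the quantity in the lemma is at most

$$
\mathbb E\sup_{A,B}\Big\{\frac{|A\cap B|}{L}-(1+\varepsilon)|(A\cup B)\cap I|\Big\}\le(1+\varepsilon)\,\mathbb E\max_\Gamma\big\{\beta p|\Gamma|-|\Gamma\cap I|\big\}.
$$

Take $\eta=1-\beta$, so that $1-e^{-\eta}\ge\eta\beta$. Exponential moments of sums under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence

$$
\mathbb Ee^{-\eta|\Gamma\cap I|}\le e^{-p|\Gamma|(1-e^{-\eta})}\le e^{-\eta\beta p|\Gamma|}.
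$$

Now apply (5). ∎

## B Proofs in Section 3.1

### B.1 Proof of Theorem 1

Associate with each function $f$ its error set

$$
A_f=\big\{(x,\theta)\in\mathcal X\times[0,1]:\ \mathbf 1\{f(x)>\theta\}\ne\mathbf 1\{f_*(x)>\theta\}\big\}.
$$

Extend $P$, $P_n$ and $P_N$ by taking their products with Lebesgue measure. Each of these measures $\mu$ satisfies $\mu|f-g|=\mu(A_f\triangle A_g)$ and $\mu|f-f_*|=\mu(A_f)$.

Symmetric difference with a fixed set preserves shattering, and a set shattered by subgraphs has distinct $x$-coordinates. So the two families of error sets jointly shatter at most $d$ points, and the student's family has VC dimension at most $d_s$.

Lemma 2 and (6) hold for the extended measures. Indeed, attaching an independent uniform threshold to each input gives an i.i.d. sample, and averaging out the thresholds can only decrease the expected suprema.

Let $A$, $B$ and $B^\circ$ be the error sets of $f_w$, of $f_{\rm w2s}$ and of a best approximation in $\mathcal F_s$. By (1),

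$$
P_N(A\triangle B)+\lambda P_n(A\triangle B)\le P_N(A)+P_N(B^\circ)+\lambda P_n(A)+\lambda P_n(B^\circ).
$$

We have $P_N(A\triangle B)-P_N(A)=P_N(B\setminus A)-P_N(A\cap B)$ and $P_n(A\cup B)\le P_n(A\triangle B)+P_n(A)$. Therefore

$$
P_N(B\setminus A)-P_N(A\cap B)+\lambda P_n(A\cup B)\le P_N(B^\circ)+\lambda P_n(B^\circ)+2\lambda P_n(A).
$$

Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2<\lambda$. Conditionally on the teacher, the families $\{A_g\setminus A\}$ and $\{A_g\cap A\}$, for $g\in\mathcal F_s$, have VC dimension at most $d_s$. Apply (6) to the first two terms on the left and Lemma 2 to the third. This gives

$$
\begin{aligned}
&(1-\varepsilon)\,\mathbb EP(B\setminus A)+\Big(\frac{\lambda}{1+\varepsilon}-1-\varepsilon\Big)\mathbb EP(A\cap B)\\
&\qquad\le(1+\lambda)\rho_s+2\lambda\,\mathbb EP_n(A)+C_\lambda\big(r(d,n)+r(d_s,N)\big).
\end{aligned}
$$

Both coefficients on the left are positive, and $P(B)=P(B\setminus A)+P(A\cap B)$. This proves the bound. For the last statement, compare the teacher's empirical loss with that of a best approximation in $\mathcal F_w$. ∎

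### B.2 Proof of Theorem 2

By (6), empirical risk minimization over $\mathcal F_s$ has error $\lesssim\rho_s+r(d_s,n)$. Together with Theorem 1, this proves the upper bound.

For the lower bound we use the construction of Ehrenfeucht et al. (1989). Give mass $1-\alpha$ to an anchor point with a fixed label. Spread mass $\alpha\le k/(2n)$ evenly over $k$ other points with independent uniform labels. Each of them is unseen with probability at least $1/2$, so every learner has average error at least $\alpha/4$. We make three choices.

1. Take all points, including the anchor, from a set shattered by both classes, with $k=\min\{d-1,2n\}$ and $\alpha=k/(2n)$. Both approximation errors vanish.
2. Take them from a set shattered by $\mathcal F_s$, with $k=\min\{d_s-1,2n\}$ and $\alpha=\min\{\rho_w,k/(2n)\}$. Label the anchor by a fixed member of $\mathcal F_w$. The student's approximation error is $0$, and the teacher's is at most $\alpha$.
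3. Take an anchor shattered by both classes, any $k=2n$ other points, and $\alpha=\rho_s$. Both approximation errors are at most $\rho_s$.

These give lower bounds of order $\min\{1,d/n\}$, $\min\{\rho_w,d_s/n\}$ and $\rho_s$. Their sum is at least $R$. ∎

### B.3 Proof of Proposition 1

In both parts $f_*=0$.

(a) Let $\mathcal D$ be uniform on $[0,1]$. Let $\mathcal F_w$ consist of $0$ and the indicators of cofinite sets, and let $\mathcal F_s$ consist of the constants $0$ and $1$. Take the teacher that vanishes exactly on the labeled inputs. Almost surely, the objective (1) equals $1$ at $g=0$ and $\lambda$ at $g=1$. So $g=1$ is a minimizer.

(b) Let $\mathcal D$ put mass $1/5$ on a point $\star$ and spread the rest uniformly on $[0,1]$. Let $\mathcal F_w$ consist of $0$ and the indicators of finite sets containing $\star$. Let $\mathcal F_s=\{0,\mathbf 1_{\{\star\}}\}$. Compared with $0$, the best nonzero teacher lowers the total squared loss by

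$$
\sum_{\tilde x_i\ne\star}(2\xi_i-1)_++\sum_{\tilde x_i=\star}(2\xi_i-1).
$$

Since $\mathbb E(2\xi-1)_+>0.39$, the mean per sample exceeds $0.8\cdot0.39-0.2>0$. With probability tending to one, $\star$ is sampled and the teacher labels it $1$. The student is then $\mathbf 1_{\{\star\}}$. ∎

## C Proofs in Section 3.2

### C.1 Proof of Theorem 3

Fix $u$, and write

$$
E_t=\|f_t-f_*\|^2+\|g_t-f_*\|^2,\qquad\varrho=\|f^\circ-f_*\|^2+\|g^\circ-f_*\|^2,
$$

$$
D_t=\|u_t-u\|^2,\qquad\Phi=\Phi_w(z+u)+\Phi_s(z-u).
$$

Compare the two losses in (2) with those of $f^\circ$ and $g^\circ$. Expanding the squares and adding gives

$$
\begin{aligned}
E_t\le\varrho&+2\langle z+u,f_t-f^\circ\rangle+2\langle z-u,g_t-g^\circ\rangle\\
&+2\langle u_t-u,f_t-g_t\rangle-2\langle u_t-u,f^\circ-g^\circ\rangle.
\end{aligned}
$$

By the definition of $\Phi_w$ and $\Phi_s$, the first two inner-product terms sum to at most

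$$
\Phi+\tfrac18\big(\|f_t-f^\circ\|^2+\|g_t-g^\circ\|^2\big)\le\Phi+\tfrac14(E_t+\varrho).
$$

By the update rule, the third equals

$$
4(D_t-D_{t+1})+\tfrac14\|f_t-g_t\|^2\le4(D_t-D_{t+1})+\tfrac12E_t.
$$

The fourth is at most $\frac4TD_t+\frac T4\|f^\circ-g^\circ\|^2\le\frac4TD_t+\frac T2\varrho$. With $q=1+1/T$, we obtain

$$
\tfrac14E_t\le\Phi+2T\varrho+4(qD_t-D_{t+1}).
$$

Multiply by $q^{-t}\in[1/e,1]$ and sum over $t\le T$. The last term telescopes, and $D_1=\|u\|^2$. Hence

$$
\frac1{4e}\sum_{t=1}^TE_t\le T\Phi+2T^2\varrho+4\|u\|^2.
$$

Divide by $T$, use $4e<11$, and take the infimum over $u$. ∎

### C.2 Proof of Theorem 4 and Remark 3

Take $f^\circ=g^\circ=f_*$. For the theorem we may assume $d\le n$, since otherwise the bounds are trivial.

**Part (a).** Condition on the inputs. We first show that if a class $\mathcal F$ shatters at most $k\ge1$ points of $J\subseteq[n]$, then

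$$
\mathbb E\sup_{h\in\mathcal F-f_*}\sum_{i\in J}\big(4z_ih_i-\tfrac18h_i^2\big)\lesssim(1+\sigma^2)\,k\log(en). \tag{8}
$$

Sauer's lemma, applied to subgraphs on $J\times\{0,\frac1n,\dots,\frac{n-1}n\}$, gives a sup-norm $1/n$-net of size at most $(en^2)^k$. Passing to the net changes the expectation by at most $4\sigma+1/4$. On the net, (5) applies with $\eta=1/(64(1+\sigma^2))$ by the Gaussian moment generating function. This proves (8).

Put $m=\lceil\sqrt{nd}\rceil$. Repeatedly remove from $[n]$ a block of $m$ points shattered by $\mathcal F_s$, until none is left. Call the remainder $J_0$. There are at most $n/m$ blocks. Every subset of a block is shattered by $\mathcal F_s$, so $\mathcal F_w$ shatters at most $d$ points of each block. The class $\mathcal F_s$ shatters fewer than $m$ points of $J_0$.

Let $u=z$ on the blocks and $u=-z$ on $J_0$. Then $z+u$ equals $2z$ on the blocks and vanishes on $J_0$, and the reverse holds for $z-u$. Apply (8) to the teacher on each block and to the student on $J_0$:

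$$
\mathbb E\Psi_T(z)\lesssim\frac{(1+\sigma^2)\log(en)}{n}\Big(\frac nm\,d+m\Big)+\frac{\sigma^2}{T}\lesssim\delta_n.
$$

Theorem 3 gives the first claim. It follows that $\mathbb EP_n|f_\tau-f_*|$ is $\lesssim\delta_n$ for binary problems and $\lesssim\sqrt{\delta_n}$ in general. Theorem 1 gives the remaining claims, because $r(d,n)\lesssim\min\{\delta_n,\sqrt{\delta_n}\}$.

**A dual bound.** Let $K_w$ and $K_s$ be the closed convex hulls of $\mathcal F_w-f_*$ and $\mathcal F_s-f_*$ on the list. They are compact. Enlarge the classes to these hulls in $\Psi_T$, exchange infimum and supremum by the minimax theorem, and minimize over $u$. This yields

$$
\Psi_T(z)\le\max_{a\in K_w,\,b\in K_s}\Big\{2\langle z,a+b\rangle-\tfrac18\big(\|a\|^2+\|b\|^2\big)-\tfrac T4\|a-b\|^2\Big\}. \tag{9}
$$

The maximum is nonnegative, so a maximizer satisfies $T\|a-b\|^2\le64\|z\|^2$. As $T\to\infty$, every limit point of maximizers has $a=b\in K_w\cap K_s$. This proves Remark 3.

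**Part (b).** Here the classes are already convex. Apply Lemma 1 to their subgraphs on the product of the pool with $\{0,\frac1N,\dots,\frac{N-1}N\}$. To each $H\in\mathcal H$ associate

$$
h_H(x)=\tfrac1N\,\#\{\theta:(x,\theta)\in H\}-f_*(x)\in[-1,1].
$$

We have $\log|\mathcal H|\lesssim d\log^2(eN)$. For every $a\in K_w$ and $b\in K_s$, some $h=h_H$ satisfies $\min\{a,b\}\le h\le\max\{a,b\}+1/N$ pointwise. This property passes to the closures because $\mathcal H$ is finite.

Put $\delta=\|a-b\|$ and $\kappa=\delta/2+1/N$. Then $\|h-\frac{a+b}2\|\le\kappa$, and $\|a\|^2+\|b\|^2\ge\|h\|^2-2\kappa^2$. For $T\ge N$, the objective in (9) is therefore at most

$$
4\langle z,h\rangle-\tfrac18\|h\|^2+4\|z\|\kappa+\tfrac14\kappa^2-\tfrac T4\delta^2
\ \le\ 4\langle z,h\rangle-\tfrac18\|h\|^2+\frac{10\|z\|^2+3}{N}.
$$

By (3), $\mathbb E\|z\|^2\le(1+\sigma^2)N/n$. So the last term has mean $\lesssim(1+\sigma^2)/n$.

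Now fix $h$. Put $X=\tilde y_1h(\tilde x_1)$ and $\eta=c/(1+\sigma^2)$. For a small absolute constant $c$,

$$
\log\mathbb Ee^{4\eta(X-\mathbb EX)}\le8\eta^2\,\mathbb E\big[X^2e^{4\eta|\tilde y_1|}\big]\le C\eta^2(1+\sigma^2)\|h\|^2\le\tfrac\eta8\|h\|^2.
$$

Thus (5) applies to $4\langle z,h\rangle-\|h\|^2/8$ with parameter $n\eta$. We obtain $\mathbb E\Psi_T(z)\lesssim(1+\sigma^2)d\log^2(eN)/n$, and Theorem 3 completes the proof. ∎

### C.3 Proof of Theorem 5

We hide the ground truth behind decoys that fit every likely query at least as well as it does.

**Construction.** Put $k=\lfloor(d-1)/3\rfloor\ge d/6$ and $m=\lceil\sqrt{n/k}\rceil$. Let $\mathcal D$ be uniform on $\mathcal X=[m]\times[m]\times[k]$, whose size $M$ lies in $[n,4n]$. A *row* fixes the first coordinate, and a *column* fixes the second.

Let $\mathcal G_w$ consist of the indicators of all sets covered by one row and $k$ further points. Define $\mathcal G_s$ in the same way with columns. Draw the values $f_*(x)$ independently from $\mathrm{Bernoulli}(q)$, with $q$ chosen below, and set

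$$
\mathcal F_w=\mathcal G_w\cup\{f_*\},\qquad\mathcal F_s=\mathcal G_s\cup\{f_*\}.
$$

A row meets a column in $k$ points, so $\mathcal G_w$ and $\mathcal G_s$ jointly shatter at most $3k$ points. Suppose that $U$ is shattered by both $\mathcal F_w$ and $\mathcal F_s$, and let $x\in U$. The patterns that disagree with $f_*$ at $x$ show that $\mathcal G_w$ and $\mathcal G_s$ both shatter $U\setminus\{x\}$. Hence $d_{s\wedge w}\le3k+1\le d$.

On a binary class, an FT call maximizes $\sum_xv_xf(x)$ for some vector $v$. Our routine returns a fixed maximizer over the decoy class, unless $f_*$ is strictly better. In that case it returns $f_*$, and we say that the call *exposes* $f_*$.

**The posterior.** Given the data, the values $f_*(x)$ are independent, with means

$$
q_x=\frac{qL_x}{1-q+qL_x},\qquad L_x=\prod_{i:\,\tilde x_i=x}e^{\tilde y_i-1/2}.
$$

Fix $p>\max\{2,1/\varepsilon\}$. Since $n\le M$ and $\tilde y_i-\frac12\le\xi_i+\frac12$, we have

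$$
\mathbb EL_x^p\le\big(1+e^{p^2}/M\big)^n\le\exp(e^{p^2}).
$$

Put $\ell=(8M\exp(e^{p^2}))^{1/p}$ and $q=1/(8m\ell)$. By Markov's inequality, the event $G=\{\max_xL_x\le\ell\}$ has probability at least $7/8$. On $G$, every $q_x$ is at most $1/(4m)$.

**One call rarely exposes $f_*$.** Condition on data in $G$, and fix a query $v$ to the teacher. The student's case is symmetric. Let $S$ index the $k$ largest entries of $v^+=\max\{v,0\}$. If the smallest of them is $0$, a decoy attains $\sum_xv_x^+$, and exposure is impossible. Otherwise rescale $v$ so that this entry is $1$.

Put $w_x=\min\{v_x^+,1\}$. Let $b$ be the largest sum of $w_x$ over the part of a row outside $S$. Then $\sum_xw_x\le k+mb$. Some decoy attains the value $\sum_{x\in S}v_x+b$, whereas

$$
\sum_xv_xf_*(x)\le\sum_{x\in S}(v_x-1)+\sum_xw_xf_*(x).
$$

Exposure therefore requires $\sum_xw_xf_*(x)>k+b$. Since $e^w-1\le2w$ on $[0,1]$, this has conditional probability at most

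$$
\exp\Big(2\sum_xq_xw_x-k-b\Big)\le\exp\Big(\frac{k+mb}{2m}-k-b\Big)\le e^{-k/2}.
$$

**Adaptive calls.** Consider a reference run in which every call is answered from the decoy class. Its queries and its output depend only on the data and the learner's random seed. The true run coincides with it unless some reference query exposes $f_*$. By a union bound, the probability that $G$ holds and the runs differ is at most $\frac18e^{d/12-k/2}\le\frac18$.

Round the reference output to $\{0,1\}$. Given the seed and data in $G$, its mistakes at different points are independent, with probabilities $q_x$ or $1-q_x\ge q_x$. Their number thus stochastically dominates $\sum_xf_*(x)$. By Chebyshev's inequality under the prior, the probability that $G$ holds and there are fewer than $qM/2$ mistakes is at most $4/(qM)$.

Now $q\gtrsim_pn^{-1/p}\sqrt{d/n}$, so $qM\ge16$ for large $n$. With probability at least $1/2$, the rounded true output errs on at least a $q/2$ fraction of $\mathcal X$. Rounding at most doubles the absolute error. The average of $\mathbf{Err}(\hat f)$ over $f_*$ is therefore at least $q/8$, which exceeds $n^{-\varepsilon}\sqrt{d/n}$ for $n\ge n_0(\varepsilon)$.

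**Exponentially many calls.** On each initial segment of the labeled inputs, the patterns realized by both classes have VC dimension at most $d$. So there are at most $(en/d)^d$ of them. Extend them one input at a time, testing each extension with one call to each class. This lists all common patterns in $O(n(en/d)^d)$ calls.

Let $f_w\in\mathcal F_w$ realize the common pattern of least squared loss. Then $h=f_w-f_*$ satisfies $\|h\|^2\le4\langle z,h\rangle-\|h\|^2$ on the labeled list. By (5), $\mathbb E\|h\|^2\lesssim r(d,n)$. Theorem 1 with $N=\infty$ finishes the proof. ∎

## D Linear models

### D.1 Proof of Theorem 6

Choose an orthonormal basis $q_i$ of $\mathcal V_s$ with $\Pi_wq_i=c_ip_i$ and $\Pi_sp_i=c_iq_i$. The $p_i$ with $c_i>0$ are orthonormal vectors in $\mathcal V_w$, and we set $p_i=0$ if $c_i=0$. The iteration (2) becomes

$$
f_{t+1}=\tfrac14(3f_t+\Pi_wg_t),\qquad g_{t+1}=\tfrac14(3g_t+\Pi_sf_t).
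$$

Fix $i$ and omit it from the notation. In each round, the sum of $\langle g_t,q\rangle$ and $\langle f_t,p\rangle$ is multiplied by $\mu=(3+c)/4$, and their difference by $\nu=(3-c)/4$. Hence

$$
\langle g_{t+1},q\rangle=\langle y,\ \kappa_+q+\kappa_-p\rangle,\qquad\kappa_\pm=\tfrac12(\mu^t\pm\nu^t)\ge0.
$$

**Variance.** Since $\|\kappa_+q+\kappa_-p\|\le\mu^t$, this coordinate has variance at most $v\mu^{2t}/n\le(v/n)e^{-t(1-c)/2}$.

**Bias.** Put $\alpha=\langle f_*,p\rangle$, $\beta=\langle f_*,q\rangle$ and $Q=\alpha^2+\beta^2-2c\alpha\beta$. Then $Q\ge(1-c)\beta^2$ and $Q\ge(\alpha-\beta)^2/2$. Moreover,

$$
\sum_iQ_i\le\|\Pi_wf_*-\Pi_sf_*\|^2\le2(\varrho_w+\varrho_s).
$$

Up to sign, the bias of the coordinate is $(1-\mu^t)\beta+\kappa_-(\beta-\alpha)$. It vanishes for $t=0$. For $t\ge1$, use $(1-\mu^t)^2\le t(1-c)/4$ and $\kappa_-\le1/2$ to bound its square by $(t/2+1)Q\le3tQ/2$. Sum over $i$, and add the component $\varrho_s$ orthogonal to $\mathcal V_s$. This proves (4).

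**Choice of $t$.** Let $k$ attain the minimum in $R_{\rm lin}$. If $k=d_s$, take $t=0$. Otherwise take $t=\lceil2\log(ed_s)/(1-c_{k+1})\rceil$. The sum in (4) is then at most $k+1$, which gives the claimed bound.

**Lower bound.** Put independent uniform signs $\pm\delta$ on $k$ orthonormal directions, with $\delta^2\le\sigma^2/n$. Each coefficient is observed with independent $\mathcal N(0,\sigma^2/n)$ noise, so the Bayes risk is $\gtrsim k\delta^2$. Using all $n$ directions and $\delta^2=\varrho_s/n$ gives a lower bound of order $\varrho_s$.

Next use $q_1,\dots,q_k$ and

$$
\delta^2=\min\Big\{\frac{\sigma^2}{n},\ \frac{\varrho_w}{2k(1-c_k)}\Big\}.
$$

These targets lie in $\mathcal V_s$. Their squared distance to $\mathcal V_w$ is $\delta^2\sum_{i\le k}(1-c_i^2)\le\varrho_w$. So the minimax risk is $\gtrsim\min\{\sigma^2k/n,\ \varrho_w/(1-c_k)\}$ for every $1\le k\le d_s$.

Let $k_0$ be the largest $k$ for which the first term is at most the second, or $0$ if there is none. The choices $k_0$ and $k_0+1$, where they lie in $[d_s]$, give lower bounds of order $\sigma^2k_0/n$ and $\varrho_w/(1-c_{k_0+1})$. Together with $\varrho_s$, these sum to at least $R_{\rm lin}$. ∎

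### D.2 Proof of Remark 1

A linear space shatters $U$ exactly when its restriction to $U$ is all of $\mathbb R^U$. If $\mathcal D$ is uniform on a set $U$ shattered by both spaces, then $\sum_ic_i^2=|U|$.

Conversely, suppose that $k$ of the cosines are nonzero under some $\mathcal D$, with canonical functions $p_i$ and $q_i$. For i.i.d. inputs $x_1,\dots,x_k$, Andréief's identity gives

$$
\mathbb E\big[\det(p_i(x_j))\det(q_i(x_j))\big]=k!\,\det\big(P(p_iq_j)\big)=k!\prod_{i\le k}c_i>0.
$$

So both determinants are nonzero at some $k$ points, and both spaces shatter these points. Therefore $\sum_ic_i^2\le k\le d_{s\wedge w}$. ∎
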